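# ON THE ASYMPTOTIC HYPERSTABILITY OF SWITCHED SYSTEMS: COUNTEREXAMPLES AND CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**. The main theorem of De la Sen, Ibeas and Alonso-Quesada on switched hyperstability has no proof at full strength, because each of its three parts is false. Explicit counterexamples are given. Short proofs then establish three replacements for minimal single-input single-output parameterizations: 1) joint passivity with positive decay and input margins gives asymptotic hyperstability under arbitrary switching; 2) if one parameterization is Hurwitz and Popov's inequality is imposed along trajectories, joint passivity is equivalent to hyperstability under arbitrary switching; and 3) minimum and maximum residence times give stability and convergence under a stronger Popov inequality, with corrected constants and with an input restriction for some parameterizations that are not positive real.

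## 1. Introduction

Hyperstability is stability of a feedback loop for every controller that obeys Popov's integral inequality. For a minimal time-invariant plant it is characterized by positive realness, [2-3], and explained by the energy stored in the state, [4]. For unforced switched systems, stability follows from a common Lyapunov function, which cannot always be chosen quadratic, [5], or from long enough residence at stable parameterizations, [6-7]. Input-output properties are more delicate. Closed-loop stability under switching depends on the realizations chosen, [8]. The $L_2$-gain can exceed that of every parameterization however slow the switching is, [9-10]. Passivity theories for switched systems therefore keep track of the energy exchanged between parameterizations, [11-12].

Theorem 3 of De la Sen, Ibeas and Alonso-Quesada [1] combines positive realness of the separate transfer functions with stability of the unforced switched system. The aim of this work was a simpler proof of that theorem. **That aim cannot be met: the theorem is false.** Its first and third parts fail even for the feedback $u=-y$, with two parameterizations that have the same matrix of dynamics and the same strictly positive real transfer function. The underlying error is in the energy formula [1, (6)], which omits the response to the state inherited at each switching instant. The second part fails because a common quadratic Lyapunov function is not necessary. We know of no earlier correction.

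Theorem 3 below gives the counterexamples. Theorems 1 and 2 are replacements, and their hypotheses differ from those of [1]. Their sufficiency statements all follow from one estimate, Lemma 1. No result of [1] is used, nor is the Kalman-Yakubovich-Popov lemma.

The ideas have classical sources. Lemma 1 is Willems' argument with required supply and available storage, [4], applied to switched trajectories. Lemma 3 is a converse passivity result; see [13] for related results on input-output maps. Theorem 2 keeps the marked switching instants of [1] and uses the standard residence time iteration, [6-7]. The example in Theorem 3(ii) exploits the phenomenon exhibited in [5], and its matrices were chosen using the planar criterion of [14].

## 2. The closed-loop system

The system studied in [1] is

$$\dot x=A_{\sigma(t)}x+b_{\sigma(t)}u,\qquad y=c_{\sigma(t)}^Tx+d_{\sigma(t)}u,\qquad u=-\varphi(y,t),\tag{1}$$

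with $x(0)=x_0\in\mathbf R^n$ and scalar $u,y$. Any switching of the feedback device is included in the time dependence of $\varphi$. We use the following conventions.

1) There are $p$ parameterizations $(A_i,b_i,c_i,d_i)$, $i\in\bar p=\{1,\dots,p\}$. Each is assumed minimal, that is, controllable and observable. Its transfer function is $G_i(s)=c_i^T(sI-A_i)^{-1}b_i+d_i$.

2) The switching law $\sigma$ has switching instants $0=t_0<t_1<\cdots$, finitely many in each bounded interval. It takes the value $i_k$ on $[t_k,t_{k+1})$, and $T_k=t_{k+1}-t_k$ is the residence time. A trajectory is a solution on $[0,\infty)$ with piecewise continuous input.

3) $G$ is positive real (PR) if it is analytic with $\operatorname{Re}G(s)\ge0$ in $\operatorname{Re}s>0$. It is strictly positive real (SPR) if $G(s-\rho)$ is PR for some $\rho>0$. The definition in [1] is $\operatorname{Re}G(s)>0$ in $\operatorname{Re}s\ge0$. The two agree when $d_i>0$, as in all the systems of Theorem 3. Ours is slightly stronger when $d_i=0$.

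4) Popov's inequality $\int_0^t\varphi(y,\tau)y\,d\tau\ge-\gamma$ has two readings. In [1, (3)-(4), (13)-(14)] it is imposed along the trajectory, where it becomes

$$E(t):=\int_0^t uy\,d\tau\le\gamma\qquad\forall t\ge0.\tag{2}$$

These trajectories form the *class $\mathcal P$*. Any input satisfying (2) arises in this way, from $\varphi(y,t)=-u(t)$.

One may instead require the inequality for every measurable, locally bounded signal $y$, with a single $\gamma$. Testing it on the signal that equals the closed-loop output where $uy>0$, and zero elsewhere, gives

$$\int_0^\infty (uy)^+d\tau\le\gamma,\qquad a^+:=\max(a,0).\tag{3}$$

Trajectories satisfying (3) form the *class $\mathcal P^+\subset\mathcal P$*. This class covers every device with $\varphi(y,t)y\ge0$.

5) Under a given law $\sigma$, the system is *hyperstable* in a class if there is a constant $C$ such that every trajectory of the class satisfies

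$$|x(t)|^2\le C\left(|x_0|^2+\gamma\right)\qquad\forall t\ge0.\tag{4}$$

It is *asymptotically hyperstable* if, in addition, $x(t)\to0$ on each such trajectory.

## 3. The input-output energy of the feed-forward loop under switching

This section shows that non-negative energy from rest bounds the state, and that negative energy from rest can be used to destabilize the loop.

For real $\rho,\nu$, call a nonempty set $J\subseteq\bar p$ *jointly $(\rho,\nu)$-passive* if

$$\int_0^T e^{2\rho t}\left(uy-\nu u^2\right)dt\ge0\tag{5}$$

for $x_0=0$, all $T\ge0$, all inputs and all switching laws with values in $J$. There are two standard sufficient tests.

a) A single parameterization satisfies (5) if $G_i(s-\rho)-\nu$ is PR. This is the transfer function from $e^{\rho t}u$ to $e^{\rho t}(y-\nu u)$. To obtain (5), set $u=0$ after $T$, apply Parseval's theorem on the line $\operatorname{Re}s=\varepsilon$, and let $\varepsilon\downarrow0$.

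b) The set $J$ satisfies (5) if one matrix $P=P^T\succeq0$ satisfies

$$N_i:=\begin{pmatrix}-A_i^TP-PA_i-2\rho P& c_i-Pb_i\\ (c_i-Pb_i)^T&2(d_i-\nu)\end{pmatrix}\succeq0\qquad\forall i\in J.\tag{6}$$

For $V=\frac12x^TPx$, condition (6) says that $\dot V+2\rho V\le uy-\nu u^2$. Multiplying by $e^{2\rho t}$ and integrating gives (5).

**Lemma 1** (*the energy bounds the state*). If $J$ is jointly $(\rho,\nu)$-passive, there are constants $\alpha,\beta>0$ such that

$$\alpha|x(t)|^2\le\beta e^{-2\rho(t-s)}|x(s)|^2+\int_s^te^{-2\rho(t-\tau)}\left(uy-\nu u^2\right)d\tau\tag{7}$$

for every trajectory and every interval $[s,t)$ on which $\sigma$ takes values in $J$.

**Proof**: Replacing $(x,u,y)$ by $e^{\rho t}(x,u,y-\nu u)$ changes $A_i$ to $A_i+\rho I$ and $d_i$ to $d_i-\nu$, and preserves minimality. So we may assume $\rho=\nu=0$. Fix one parameterization in $J$ and use it for two operations, each lasting one time unit.

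*Charging.* By controllability, the state can be steered from $0$ to any $\zeta$ by a continuous input depending linearly on $\zeta$. The energy supplied is a quadratic form in $\zeta$, so it is at most $\beta|\zeta|^2$ for some $\beta>0$.

*Discharging.* Let $y_\zeta$ be the free output from the state $\zeta$. Let $N>0$ bound the norm of the zero-state map $u\mapsto y$ on $L_2(0,1)$. Starting from $\zeta$, the input $u=-y_\zeta/(2N)$ supplies energy at most

$$-\frac{\|y_\zeta\|^2}{2N}+N\frac{\|y_\zeta\|^2}{4N^2}=-\frac{\|y_\zeta\|^2}{4N}\le-\alpha|\zeta|^2,$$

where $\alpha>0$ exists by observability.

Now charge from $0$ to $x(s)$, follow the given trajectory to $x(t)$, and discharge. Applying (5) to this concatenation gives

$$0\le\beta|x(s)|^2+\int_s^tuy\,d\tau-\alpha|x(t)|^2.\qquad\square$$

**Lemma 2** (*uniform boundedness*). If $\bar p$ is jointly $(\rho,\nu)$-passive with $\rho,\nu\ge0$, then every trajectory of class $\mathcal P$ satisfies

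$$\alpha|x(t)|^2+2\rho\alpha\int_0^t|x|^2d\tau+\nu\int_0^tu^2d\tau\le\beta|x_0|^2+\gamma.\tag{8}$$

**Proof**: Let $w(t)$ be the right-hand side of (7) with $s=0$. Then $w(0)=\beta|x_0|^2$ and $\dot w+2\rho w+\nu u^2=uy$. Integrate, and use (2) and $w\ge\alpha|x|^2$. □

**Lemma 3** (*negative energy destabilizes the loop*). Let $A_j$ be Hurwitz. Suppose that some switching law and input on $[0,T)$ give $E(T)=-\eta<0$ from $x_0=0$. Extend the law by $\sigma=j$ on $[T,T+L)$ and repeat it with period $\Theta=T+L$. For every sufficiently large $L$, this periodic law has an unbounded state trajectory of class $\mathcal P$.

**Proof**: Let $E_0(t)$ be the energy in the given experiment, continued with $u=0$ on $[T,\Theta)$. Apply the same input from an initial state $\zeta$. Then $x(\Theta)=\Phi\zeta+r$, where $\Phi$ and $r$ contain the factor $e^{A_jL}$ and so tend to zero as $L\to\infty$. Also $|E(t)-E_0(t)|\le C_0|\zeta|$ on $[0,\Theta]$. The constant $C_0$ is independent of $L$, because $u$ vanishes after $T$.

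Take $L$ so large that $\|\Phi\|\le1/2$ and $2C_0|r|\le\eta/2$. Put

$$B=\frac\eta2+\max_{[0,T]}E_0>0,\qquad\theta=\sqrt{1+\frac{\eta}{2B}},\qquad\zeta=(\theta I-\Phi)^{-1}r.$$

Then $|\zeta|\le2|r|$. Hence $x(\Theta)=\theta\zeta$, $E(\Theta)\le-\eta/2$, and $E\le B$ on $[0,\Theta]$.

Continue the input by $u(t+\Theta)=\theta u(t)$, so that $x(t+\Theta)=\theta x(t)$. For $t\in[k\Theta,(k+1)\Theta]$,

$$E(t)\le-\frac\eta2\,\frac{\theta^{2k}-1}{\theta^2-1}+B\theta^{2k}=B,$$

so the trajectory is of class $\mathcal P$. The state is not identically zero, since $u$ is nonzero on some interval and every $b_i\ne0$. As $\theta>1$, the state is unbounded. □

## 4. Asymptotic hyperstability

The first result concerns arbitrary switching and replaces parts (i) and (ii) of [1, Theorem 3].

**Theorem 1**.

**(i)** Let $\bar p$ be jointly $(\rho,\nu)$-passive with $\rho>0$ and $\nu\ge0$. Under every switching law, the system is hyperstable in class $\mathcal P$ and asymptotically hyperstable in class $\mathcal P^+$. If $\nu>0$, it is asymptotically hyperstable in class $\mathcal P$. If $\nu=0$, then $x(t)\to0$ on every trajectory of class $\mathcal P$ with bounded input.

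**(ii)** Let some $A_j$ be Hurwitz. The system is hyperstable in class $\mathcal P$ under every switching law if and only if $\bar p$ is jointly $(0,0)$-passive.

**Proof**: (i) Lemma 2 gives (4) and $x\in L_2$.

If $\nu>0$, it also gives $u\in L_2$, and hence $\dot x\in L_2$. Then $|x|^2$ and its derivative are both integrable, so $x(t)\to0$.

If $u$ is bounded, then $|x|^2$ is Lipschitz and integrable, so again $x(t)\to0$.

In class $\mathcal P^+$, (7) gives

$$\alpha|x(t)|^2\le\beta e^{-2\rho t}|x_0|^2+\int_0^te^{-2\rho(t-\tau)}(uy)^+d\tau,$$

and the right-hand side tends to zero by dominated convergence.

(ii) Sufficiency is Lemma 2 with $\rho=\nu=0$. Necessity is Lemma 3. □

If $N_k\succ0$ for one index $k$, then (6) holds whenever $\|N_i-N_k\|_2\le\lambda_{\min}(N_k)$ for all $i$. This is a valid substitute for the closeness condition [1, (20)]. It constrains $b_i,c_i,d_i$ as well as $A_i$.

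Some restriction for $\nu=0$ is needed even without switching; compare [3]. For $\dot x=-x+u$, $y=x$, let $x$ be a train of triangular pulses of height one and summable widths, centred at the positive integers. Then $E(t)=\frac12x(t)^2+\int_0^tx^2d\tau$ is bounded, but $x(t)\not\to0$.

The next result replaces part (iii) of [1, Theorem 3] and does not assume joint passivity. For each $i$, choose $\rho_i\in\mathbf R$ and $\kappa_i\ge0$ such that $G_i(s-\rho_i)+\kappa_i$ is PR, as follows:

- If $G_i$ is SPR, take $\rho_i>0$ and $\kappa_i=0$.
- If $G_i$ is PR but not SPR, take $\rho_i=\kappa_i=0$.
- Otherwise take $\rho_i\le0$. A choice always exists: move the poles into $\operatorname{Re}s<0$ by the shift, and then take $\kappa_i$ large.

In the last case $\kappa_i=0$ is possible if $d_i>0$, or if $d_i=0$ and $c_i^Tb_i>0$. Indeed, as $|s|\to\infty$ one has $G_i(s)\to d_i$ or $1/G_i(s)=s/(c_i^Tb_i)+O(1)$ respectively, so $\operatorname{Re}G_i(s)>0$ when $\operatorname{Re}s$ is large.

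By test a), the set $\{i\}$ is $(\rho_i,-\kappa_i)$-passive. Let $\alpha_i,\beta_i$ be its constants from Lemma 1. Put $K_i=\sqrt{\beta_i/\alpha_i}$ if $\kappa_i=0$, and $K_i=\sqrt{2\beta_i/\alpha_i}$ otherwise.

**Theorem 2**. Let the switching law satisfy the following assumptions.

**A.1** (*maximum residence time*). There is $\bar T<\infty$ such that $T_k\le\bar T$ whenever $G_{i_k}$ is not PR.

**A.2** (*minimum residence time*). Either switching ends at an SPR parameterization, or there are $\delta\in(0,1)$ and marked indices $k_0<k_1<\cdots$, with bounded differences, such that each $G_{i_{k_m}}$ is SPR and

$$T_{k_m}\ge\frac1{\rho_{i_{k_m}}}\left(|\ln\delta|+\sum_{k_m\le k<k_{m+1}}\ln K_{i_k}-\sum_{k_m<k<k_{m+1}}\rho_{i_k}T_k\right).\tag{9}$$

Then there is a constant $C$ such that (4) holds and $x(t)\to0$ for every trajectory of class $\mathcal P^+$ that satisfies

$$\kappa_{i_k}\int_{t_k}^{t_{k+1}}u^2d\tau\le\beta_{i_k}|x(t_k)|^2\qquad\text{whenever }\kappa_{i_k}>0.\tag{10}$$

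In particular, if every $\kappa_i=0$, the system is asymptotically hyperstable in class $\mathcal P^+$.

**Proof**: Apply Lemma 1 from $t_k$ to a time $t$ in the same activation interval, with $i=i_k$. If $\kappa_i>0$, then $\rho_i\le0$, so (10) bounds the term containing $u^2$ by $\beta_ie^{-2\rho_i(t-t_k)}|x(t_k)|^2$. In all cases,

$$|x(t)|^2\le K_i^2e^{-2\rho_i(t-t_k)}|x(t_k)|^2+\frac1{\alpha_i}\int_{t_k}^te^{-2\rho_i(t-\tau)}(uy)^+d\tau.\tag{11}$$

By A.1, the exponentials in (11) are bounded uniformly in $k$. Iterating (11) therefore gives (4) over any fixed finite number of activation intervals. If switching ends, the last interval has $\rho_i>0$, and the right-hand side of (11) tends to zero by dominated convergence.

Otherwise put

$$I_m=[t_{k_m},t_{k_{m+1}}],\qquad z_m=|x(t_{k_m})|^2,\qquad h_m=\int_{I_m}(uy)^+d\tau.$$

Condition (9) says that the product of the factors $K_{i_k}e^{-\rho_{i_k}T_k}$ over $I_m$ is at most $\delta$. Each $I_m$ contains a bounded number of activation intervals, so iterating (11) gives

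$$z_{m+1}\le\delta^2z_m+C_1h_m,\qquad\sup_{I_m}|x|^2\le C_1(z_m+h_m),$$

with $C_1$ independent of $m$ and of the trajectory. By (3), $\sum h_m\le\gamma$. The first inequality then gives $\sum z_m\le(z_0+C_1\gamma)/(1-\delta^2)$, and the second gives both (4) and $x(t)\to0$. □

Condition (9) has the form of [1, (25)], but its constants depend on the whole realization and not only on $A_i$. Condition (10) plays the role of the input-dependent maximum residence time [1, (10)].

It remains to show that the original statement cannot be kept. Theorem 3 of [1] makes three claims for feedback satisfying Popov's inequality.

**(C1)** Suppose that all $G_i$ are SPR, the $A_i$ have a common quadratic Lyapunov function, and $\|A_i-A_k\|_2$ is below the positive bound [1, (20)]. Then the system is asymptotically hyperstable under every switching law.

**(C2)** Suppose that all $A_i$ are Hurwitz, all $G_i$ are SPR, and $\sum_i(A_iX_i+X_iA_i^T)=0$ for some $X_i\succeq0$. Then the system is not asymptotically hyperstable under arbitrary switching. (The same conclusion is also claimed under an alternative hypothesis, which we do not need.)

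**(C3)** Suppose that the switching law activates an SPR parameterization first, that each parameterization which is not PR follows an SPR one and obeys [1, (10)], and that marked SPR parameterizations obey [1, (25)]. Then the system is asymptotically hyperstable under that law. The constants in [1, (25)] are those of a bound $\|e^{A_it}\|\le K_ie^{-\rho_it}$.

In [1], the common Lyapunov function in (C1) is expressed by the condition $\sum_i(A_iX_i+X_iA_i^T)\prec0$ for all $X_i\succeq0$. Taken literally, this fails at $X_i=0$, so we give it the meaning assigned to it in [1, Theorem 1(i)]. The scalar example below also satisfies the printed inequality whenever the $X_i$ are not all zero.

**Theorem 3**. Claims (C1), (C2) and (C3) are false, both in class $\mathcal P$ and in class $\mathcal P^+$. More precisely, there are systems with two minimal SPR parameterizations and the following properties.

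**(i)** For each $T>0$ there is a system with

$$A_1=A_2=\operatorname{diag}(-1,-2),\qquad G_1(s)=G_2(s)=1+\frac1{s+1}+\frac1{s+2},$$

which has an unbounded state trajectory when $u=-y$ and the parameterizations alternate with residence time $T$. Thus no minimum residence time computed from the $A_i$ and $G_i$ alone can suffice.

**(ii)** There is a system satisfying the hypotheses of (C2), with $X_1,X_2\ne0$, which is asymptotically hyperstable in class $\mathcal P$ under every switching law.

**(iii)** There is a fixed scalar system with $A_1=A_2=-1$ which, for every $T>0$, has an unbounded state trajectory of class $\mathcal P$ under a periodic law with all residence times at least $T$. Thus $\mathcal P^+$ cannot be replaced by $\mathcal P$ in Theorem 2.

**Proof**: (i) Put $M=4e^{5T/2}/T$, $d_1=d_2=1$ and

$$b_1=\begin{pmatrix}1\\-M\end{pmatrix},\quad c_1=\begin{pmatrix}1\\-1/M\end{pmatrix},\quad b_2=\begin{pmatrix}-M\\1\end{pmatrix},\quad c_2=\begin{pmatrix}-1/M\\1\end{pmatrix}.$$

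Both realizations have the stated transfer function. It is SPR and has degree two, so both are minimal. The feedback $u=-y$ satisfies Popov's inequality for every signal. It gives $u=-\frac12c_i^Tx$ and $\dot x=F_ix$, where

$$F_1+\tfrac52I=\begin{pmatrix}1&1/(2M)\\M/2&0\end{pmatrix},\qquad F_2+\tfrac52I=\begin{pmatrix}1&M/2\\1/(2M)&0\end{pmatrix}.$$

These two matrices have non-negative entries, so $e^{F_1T}$ and $e^{F_2T}$ do too. Keeping only the linear term of the exponential series gives

$$\left(e^{F_1T}\right)_{21},\ \left(e^{F_2T}\right)_{12}\ \ge\ e^{-5T/2}\,\frac{MT}2=2.$$

Hence $\left(e^{F_2T}e^{F_1T}\right)_{11}\ge4$. Starting from $x_0=(1,0)^T$ with $\sigma(0)=1$, the first coordinate of $x(2kT)$ is at least $4^k$.

This system satisfies the hypotheses of (C1), since $A_1-A_2=0$ and $|x|^2$ is a common Lyapunov function. It also satisfies those of (C3). All parameterizations are SPR, so only [1, (25)] needs checking. Since $\|e^{A_it}\|_2=e^{-t}$, all the constants $K_i,\rho_i$ of [1] can be taken equal to one. The right-hand side of [1, (25)] is then negative for any choice of marked instants. If the sign of $|\ln\delta|$ there is corrected to agree with (9), the condition still holds with $\delta=e^{-T}$. So (C1) and (C3) fail in both classes.

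(ii) Take $d_1=d_2=3$ and

$$A_1=\begin{pmatrix}-9&6\\0&-1\end{pmatrix},\quad A_2=\begin{pmatrix}-1&0\\-6&-9\end{pmatrix},\quad b_1=c_2=\begin{pmatrix}0\\1\end{pmatrix},\quad b_2=c_1=\begin{pmatrix}1\\0\end{pmatrix}.$$

Both matrices are Hurwitz. The transfer functions $3\pm6/\big((s+1)(s+9)\big)$ are SPR and have degree two. For $v_1=(1,3)^T$ and $v_2=(3,-1)^T$ we have $A_1v_1=3v_2$ and $A_2v_2=-3v_1$. Therefore $X_i=v_iv_i^T$ gives $\sum_i(A_iX_i+X_iA_i^T)=0$.

In the operator norm induced by the maximum norm, $\|A_i+9I\|_\infty=8$, so $\|e^{A_it}\|_\infty\le e^{-t}$. For $x_0=0$ and any switching law, variation of constants gives

$$e^{t/2}\left|c_{\sigma(t)}^Tx(t)\right|\le\int_0^te^{-(t-\tau)/2}\,e^{\tau/2}|u(\tau)|\,d\tau.$$

The kernel $e^{-t/2}$ has integral $2$. Young's convolution inequality and the Cauchy-Schwarz inequality yield

$$\int_0^Te^t\,uy\,dt\ge(3-2)\int_0^Te^tu^2dt.$$

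The pair is thus jointly $(\frac12,1)$-passive, and Theorem 1(i) applies. Since $\mathcal P^+\subset\mathcal P$, claim (C2) fails in both classes.

(iii) Take $A_i=-1$, $d_i=1$, $(b_1,c_1)=(1,1)$ and $(b_2,c_2)=(10,\frac1{10})$. Both transfer functions equal $1+1/(s+1)$. Start from $x_0=0$ and use

$$(\sigma,u)=(2,0)\ \text{on }[0,T),\qquad(2,1)\ \text{on }[T,T+1),\qquad(1,-1)\ \text{on }[T+1,T+2).$$

Each unit pulse, applied from rest, supplies the energy $1+e^{-1}$. The second pulse, however, starts from the inherited state $10(1-e^{-1})$. Including its free response gives

$$E(T+2)=2\left(1+e^{-1}\right)-10\left(1-e^{-1}\right)^2<-1.\tag{12}$$

The negative term is the one missing from [1, (6)], so (12) also refutes [1, Lemma 1(i)]. Lemma 3, with $j=1$ and a sufficiently large $L\ge T$, gives the required trajectory. □
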